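# Lasso with Many Latents: Hidden Hierarchies, Covariate Rescaling, and Minimum-Information Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Strong correlations among covariates can ruin the Lasso. Kelner, Koehler, Meka and Rohatgi showed how to repair it when the correlations come from a few latent variables, and when the covariates form a fully observed graphical model of small treewidth. We study the common generalization: *any number* of latent variables, on an *unknown* graph of treewidth $h$. Given the covariance matrix, or $O(n^2)$ unlabeled samples, we compute a change of basis after which Lasso learns every $k$-sparse signal from $kh\cdot\mathrm{polylog}(n\kappa)$ labeled samples, where $\kappa$ is the condition number. The running time is a fixed polynomial, whatever the value of $h$.

The main step is a polylogarithmic approximation algorithm for splitting a Gaussian vector into two balanced parts of least mutual information. No such algorithm exists for general symmetric submodular functions in the oracle model. We show that each diagonal rescaling of the covariates defines a graph whose cuts lower bound mutual information, and that these graphs satisfy an approximate max-flow min-cut theorem. The same algorithm finds the unknown ordering of a hierarchically low-rank matrix, and approximates the rank-width of a graph over $\mathbb Q$ within a factor $O(\log^6 n)$.

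## 1 Introduction

We study sparse linear regression with Gaussian random design.

**Definition 1.1.** For $\Sigma\in\mathbb R^{n\times n}$ positive definite, $w^\star\in\mathbb R^n$ a $k$-sparse vector and $\sigma>0$, let $\mathsf{SLR}_{\Sigma,\sigma}(w^\star)$ be the law of $(X,y)$, where $X\sim N(0,\Sigma)$ and $y\sim N(\langle X,w^\star\rangle,\sigma^2)$. The prediction error of an estimate $\hat w$ is $\|\hat w-w^\star\|_\Sigma^2=(\hat w-w^\star)^\top\Sigma(\hat w-w^\star)$.

Exhaustive search reaches error $O(\sigma^2)$ from $O(k\log n)$ samples for every $\Sigma$. The standard guarantee for Lasso is worse by a factor of the condition number $\kappa$, and Lasso can need $\Omega(n)$ samples. A basic question is which ill-conditioned covariances still admit an efficient algorithm. The question is nontrivial even when $\Sigma$ is known [KKMR21, KKMR23].

Kelner, Koehler, Meka and Rohatgi gave two answers based on conditional independence. If the covariates form a graphical model of small treewidth, separators of the graph yield a good preconditioner [KKMR21]. If they are independent given a few latent variables, a suitable diagonal rescaling suffices [KKMR24].

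Many standard models fall under neither result. A state-space model or a phylogeny has about as many latent variables as observed ones, and marginalizing them typically leaves a complete dependency graph. Such models still have small separators, but the separators consist of variables that are never observed. We show how to find this structure in polynomial time.

### 1.1 Upper bounds

We have two settings in mind.

**Setting 1 (Latent graphical models).** The covariates are the observed coordinates of a Gaussian vector that satisfies the global Markov property for a graph of treewidth less than $h$. The graph is unknown, and the number of hidden coordinates is unrestricted. Examples include factor models, latent trees, state-space models whose observations are shuffled, and partially observed fields on planar graphs.

**Setting 2 (Nested clusters).** There need not be any exact conditional independence. Instead, the covariates can be organized into unknown nested clusters, each sharing $O(h)$ nats of information with its complement.

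One parameter covers both. For disjoint $A,B\subseteq[n]$, the *canonical correlations* $\rho_1,\rho_2,\dots$ are the singular values of $\Sigma_{AA}^{-1/2}\Sigma_{AB}\Sigma_{BB}^{-1/2}$. Write
$$\chi(A,B)=\sum_l\rho_l^2,\qquad I(A;B)=-\frac12\sum_l\log(1-\rho_l^2).$$
The second quantity is the mutual information between $X_A$ and $X_B$. Clearly
$$\chi(A,B)\le\min\{\operatorname{rank}\Sigma_{AB},\ 2I(A;B)\}.\tag{1}$$

**Definition 1.2.** A *hierarchy* is a rooted binary tree with leaf set $[n]$. Each node is identified with its set of leaves, called a *cluster*. We say that $\Sigma$ has *width at most $h$* if there is a hierarchy in which every cluster $U$ satisfies $\chi(U,U^c)\le h$.

The width is at most $h$ in Setting 1 (Lemma A.2), and $O(h)$ in Setting 2 by (1). Throughout, $n\ge2$ and $h\ge1$.

**Challenge: the hierarchy is hidden.** Both $\Sigma$ and $\Sigma^{-1}$ may be dense, so there is no graph to decompose. Two groups of covariates can also share a lot of information while all correlations between them are tiny (Example 2.1). General methods for finding hierarchies take time exponential in the width [OS06].

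#### 1.1.1 An efficient algorithm via minimum-information cuts

Our guarantee for regression is nearly linear in both the sparsity and the width. Here and below, $C$ denotes a sufficiently large absolute constant.

**Theorem 1.3.** *Let $\Sigma$ have width at most $h$ and condition number at most $\kappa$. Let $\delta\in(0,1/2)$ and $s=h\log^2(n\kappa)\log^7n$. There is an algorithm that receives $\sigma$, $\delta$, and*

- *either $\Sigma$, or $N\ge Cn(n+\log(1/\delta))$ unlabeled samples from $N(0,\Sigma)$, and*
- *$m\ge Cks\log(n/\delta)$ further independent samples from $\mathsf{SLR}_{\Sigma,\sigma}(w^\star)$,*

*and returns $\hat w$ such that, with probability at least $1-\delta$,*
$$\|\hat w-w^\star\|_\Sigma^2\le O\!\left(\frac{\sigma^2ks\log(n/\delta)}{m}\right).$$
*It runs in time $\mathrm{poly}(n,m,N,\log\kappa)$ and is given neither $h$ nor the hierarchy.*

The algorithm first learns a latent variable model in which each covariate depends on few latents. It then runs Lasso on the latents.

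**Theorem 1.4.** *Given $\varepsilon\in(0,1]$ and a matrix $\Sigma$ of width at most $h$ and condition number at most $\kappa$, one can compute in time $\mathrm{poly}(n,\log\kappa)$ a matrix $S\in\mathbb R^{n\times n}$ with*
$$e^{-\varepsilon}\Sigma\preceq SS^\top\preceq e^{\varepsilon}\Sigma$$
*and with $O(\varepsilon^{-2}h\log^2(n\kappa)\log^7n)$ nonzero entries in each row.*

Both results rest on our main theorem. Call a cut $(A,A^c)$ *$\beta$-balanced* if both sides have at least $\beta n$ elements.

**Theorem 1.5.** *Given $\Sigma$ of condition number at most $\kappa$, the following can be computed deterministically in time $\mathrm{poly}(n,\log\kappa)$.*

*(a) If some $\frac13$-balanced cut has $\chi\le h$: a $\frac16$-balanced cut with mutual information $O(h\log^2(n\kappa)\log^3n)$.*

*(b) If $\Sigma$ has width at most $h$: a hierarchy of depth $O(\log n)$ in which*
$$I(A;B)=O(h\log^2(n\kappa)\log^3n),\qquad I(U;U^c)=O(h\log^2(n\kappa)\log^4n)$$
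*for all sibling clusters $A,B$ and all clusters $U$.*

By (1), part (a) is a bicriteria approximation for the balanced cut of least mutual information. Mutual information is a symmetric submodular function. For general functions of this kind, polynomially many oracle queries cannot approximate balanced cut within $o(\sqrt{n/\log n})$ [SF11]. We get past this barrier by using an operation that an abstract set function does not offer: rescaling the covariates.

The theorem also applies to matrices that are not covariances.

**Corollary 1.6.** *Let $K\in\mathbb R^{n\times n}$ have $\|K\|_{\rm op}\le1$, and let $\varepsilon\in(0,1)$. Suppose that in some hierarchy, all blocks $K_{U,U^c}$ and $K_{U^c,U}$ are within Frobenius distance $\varepsilon$ of rank $h$. In time $\mathrm{poly}(n,\log(1/\varepsilon))$ one can find a hierarchy in which all such blocks are within operator-norm distance $\varepsilon$ of rank $O(h\log^2(n/\varepsilon)\log^4n)$.*

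The *$\mathbb Q$-rank-width* of a graph with adjacency matrix $K$ is the minimum over hierarchies of $\max_U\operatorname{rank}_{\mathbb Q}K_{U,U^c}$. It lies between rank-width and clique-width [OSV14].

**Corollary 1.7.** *$\mathbb Q$-rank-width has a polynomial-time $O(\log^6n)$-approximation algorithm. In particular, for a graph of clique-width $h$, a rank-decomposition of width $O(h\log^6n)$ can be found in polynomial time.*

To our knowledge, no polylogarithmic approximation was previously known for the problems in Theorem 1.5 or in either corollary.

### 1.2 Lower bounds and limitations

The linear dependence on $h$ in Theorem 1.4 cannot be improved.

**Proposition 1.8.** *For every integer $h\le n/2$ there is a matrix $\Sigma$ of width at most $h$ and condition number $O(n)$ such that every $S\in\mathbb R^{n\times n}$ with $\frac13\Sigma\preceq SS^\top\preceq3\Sigma$ has a row with $\Omega(h)$ nonzero entries.*

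Theorem 1.3 covers far more covariances than the latent variable theorem of [KKMR24], but it does not subsume that theorem. It uses unlabeled data, and its sample complexity depends logarithmically on $\kappa$.

Some side information appears necessary for a bound linear in $k$. The hard instances of [KKMR24, BDT24] are rank-one perturbations of the identity with condition number $\mathrm{poly}(k)$, so they have width at most one. Those papers give low-degree evidence that efficient algorithms need about $k^2$ samples on such instances when $\Sigma$ is unknown. We leave open whether $\mathrm{poly}(k,h,\log(n\kappa))$ samples in total suffice.

### 1.3 Outline

Section 2 describes the algorithm, and Section 3 discusses earlier work. Sections 4 and 5 prove Theorem 1.5. Section 6 proves Theorems 1.3 and 1.4 and Proposition 1.8. Section 7 proves the two corollaries. Standard facts are collected in Appendix A.

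## 2 Proof Overview

Write $H(A)=\frac12\log\det\Sigma_{AA}$, with $H(\emptyset)=0$. For disjoint sets $A,B,Z$, the conditional mutual information is
$$I(A;B\mid Z)=H(A\cup Z)+H(B\cup Z)-H(Z)-H(A\cup B\cup Z)\ge0.$$
We work in real arithmetic, and treat matrix factorizations and convex quadratic programs as polynomial-time primitives.

### 2.1 Finding a cut

Rescale each covariate, add standard Gaussian noise, and take the precision matrix of the result. For $\tau\in\mathbb R^n$ and $T=\operatorname{diag}(e^{\tau_1},\dots,e^{\tau_n})$, this is
$$Q^\tau=(I+T^{1/2}\Sigma T^{1/2})^{-1}.$$
Let $G^\tau$ be the graph with edge weights $(Q^\tau_{uv})^2$. Rescaling does not change any canonical correlation, but it can change this graph completely.

**Example 2.1.** Let $X_1=\xi_1$, $X_2=\xi_1+\epsilon\xi_2$ and $X_3=\xi_2+\xi_3$, where the $\xi_i$ are independent standard Gaussians. Then $I(\{1,2\};\{3\})=\frac12\log2$. Yet if all three covariates receive the same scaling, the edges at vertex $3$ have weight $O(\epsilon^2)$. If instead we multiply only $X_1$ and $X_2$ by $1/\epsilon$, both edges have weight tending to $1/64$ as $\epsilon\to0$.

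Two facts make these graphs useful.

1. In every $G^\tau$, every cut $(A,A^c)$ has weight at most $\chi(A,A^c)$.
2. For any disjoint $A,B,Z$, some easily found $G^\tau$ has weight at least about $I(A;B\mid Z)/\log^2(n\kappa)$ between $A$ and $B$.

The first fact suggests a linear program in the style of Leighton and Rao [LR99]. We look for a well-spread metric $d$ in which every $G^\tau$ has total edge length $O(h)$. The hidden cut gives a feasible point. By the second fact, any feasible metric satisfies
$$I(A;B\mid Z)\lesssim\frac{h\log^2(n\kappa)}{d(A,B)}.\tag{2}$$

**Why can the metric be rounded?** As usual, we map the metric to a line and cut at a threshold. The usual analysis says that a fixed graph has small weight across a random threshold. That is not enough here, because each threshold has its own worst-case rescaling. Nor does (2) help directly, because the two sides of a threshold nearly touch.

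We apply (2) to *combs*, which are periodic unions of intervals, so that one rescaling accounts for many thresholds at once. Two exact entropy identities relate the combs. One doubles the period, and the other triples the length of the teeth. Each has an error term that is a conditional mutual information between separated sets. The errors add across scales instead of multiplying, and the total loss is $O(\log^2n)$ (Lemma 5.1).

**Algorithm description.** We do not know how to check the constraints for all $\tau$. The rounding uses only polynomially many of them, so we check those. Regard metrics and graphs as vectors indexed by unordered pairs. Let $\mathcal D$ be the polytope of metrics on $[n]$ with
$$\frac1n\le d(u,v)\le1\quad(u\ne v),\qquad\sum_vd(u,v)\ge\frac n3\quad(u\in[n]).$$

> **Algorithm 1: InfoCut($\Sigma$)**
>
> Initialize $g\gets1$ and $\mathcal G\gets\emptyset$.
>
> 1. Let $\mathcal P=\{d\in\mathcal D:\langle G,d\rangle\le g+1\text{ for all }G\in\mathcal G\}$. While $\mathcal P$ is empty, double $g$. Let $d$ be the point of $\mathcal P$ of least Euclidean norm.
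> 2. Compute the map $x:[n]\to\{0,\dots,n\}$ of Lemma 5.2.
> 3. Pull back each test triple (Section 5.1) along $x$, and compute $G^\tau$ for each of its grid rescalings $\tau$ (Section 4). If some $\langle G^\tau,d\rangle>g+2$, add that graph to $\mathcal G$ and return to Step 1.
> 4. Otherwise, output the cut $(\{x<\theta\},\{x\ge\theta\})$, $\theta\in[n]$, of least mutual information.

### 2.2 From cuts to regression

Applying InfoCut recursively gives a hierarchy. Siblings share little information, so only a few of their canonical correlations are large. Discarding the small ones gives a spectral approximation of $\Sigma$ whose off-diagonal blocks have exactly low rank. Such a matrix factors as $SS^\top$ with sparse rows. The features $S^{-1}X$ are then well-conditioned, and the signal $S^\top w^\star$ is still sparse.

## 3 Related work

### 3.1 Algorithms

**Preconditioned Lasso.** The reduction of regression to a row-sparse factorization of $\Sigma$ is due to [KKMR21]. That paper constructs the factorization from separators in the graph of $\Sigma^{-1}$. The algorithm of [KKMR23] handles known covariances with few outlying eigenvalues, and [CMS25] handles arbitrary designs when the support of $w^\star$ is random.

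Our starting point is [KKMR24], which solves regression with $h$ latent variables from $O((k^2+h)\log n)$ samples, without knowing $\Sigma$. It showed that unequal scalings of the covariates expose structure that standardization hides. There, one scaling serves as the preconditioner. Here, many scalings serve as constraints on the hidden cuts.

**Learning latent structure.** Efficient algorithms are known for latent trees [CTAW11], and for sparse models with few latents under identifiability conditions [CPW12]. Narasimhan and Bilmes [NB04] learn fully observed models of treewidth $h$ in time $n^{O(h)}$ by minimizing conditional mutual information. Without a balance constraint, that minimization takes polynomial time [Que98]. If $\Sigma$ is known exactly and has a hierarchy with cut ranks at most $h$, the algorithm of Oum and Seymour [OS06] finds one with cut ranks $O(h)$ in time $2^{O(h)}\mathrm{poly}(n)$. For treewidth itself, polynomial-time approximations are known [FHL08].

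**Hierarchical matrices.** Hierarchical low rank is widely used in numerical linear algebra, and more recently in covariance estimation [ADO26]. When no geometry is available, the hierarchy is usually chosen heuristically, as in [YLRB17]. Truncating canonical correlations along a *given* hierarchy is an established technique [IW01, XC18], and Lemma 6.1 is a version of it.

**Techniques.** The metric relaxation and the region growing in Lemma 5.2 come from [LR99]. Rounding through a line embedding is as in [FHL08], and generating constraints only when rounding fails is as in [CFLP00]. The second-derivative formula in Lemma 4.2 is classical. It is the covariance formula for determinantal point processes [KT12], and a case of the Hessian formula for Gaussian channels [PP09]. Our contributions are the use of these Hessians as flows and the comb argument that rounds the resulting program.

### 3.2 Lower bounds

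Kelner et al. [KKMR21] showed that every preconditioned Lasso needs a number of samples polynomial in the treewidth in the worst case. Thus polynomial dependence on $h$ is unavoidable for the class of estimators we use. The evidence for a $k$-to-$k^2$ gap with unknown covariance is due to [KKMR24] and, independently, [BDT24].

## 4 Rescalings as flows

For use in Section 7, in Sections 4 and 5 we let each index $u\in[n]$ carry either one or two coordinates. A set of indices stands for all of its coordinates. Coordinates of the same index receive the same scaling, and $G^\tau_{uv}=\|Q^\tau_{uv}\|_F^2$.

Multiplying $\Sigma$ by a scalar, assume that $I\preceq\Sigma\preceq\kappa I$. Set $L=\lceil\log(2n\kappa)\rceil$. Since $0\prec Q^\tau\preceq I$, the total weight of $G^\tau$ is at most $\frac12\|Q^\tau\|_F^2\le n$.

**Lemma 4.1.** *For every $\tau$ and every partition $(A,B)$ of $[n]$, we have $\|Q^\tau_{AB}\|_F^2\le\chi(A,B)$.*

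*Proof.* For $M\succ0$, write $R(M)=M_{AA}^{-1/2}M_{AB}M_{BB}^{-1/2}$. Let $K=T^{1/2}\Sigma T^{1/2}$, $M=I+K$ and $Q=M^{-1}$. Then
$$\|Q_{AB}\|_F\le\|R(Q)\|_F=\|R(M)\|_F\le\|R(K)\|_F=\|R(\Sigma)\|_F.$$
Both equalities are Lemma A.1(a). The first inequality holds because $Q_{AA},Q_{BB}\preceq I$. The second holds because
$$R(M)=\big(M_{AA}^{-1/2}K_{AA}^{1/2}\big)\,R(K)\,\big(K_{BB}^{1/2}M_{BB}^{-1/2}\big),$$
and the outer factors are contractions. ∎

Given disjoint $A,B,Z\subseteq[n]$, let $\tau(a,b)$ equal $a$ on $A$, $b$ on $B$, $L$ on $Z$, and $-L$ elsewhere. The *grid rescalings* of $(A,B,Z)$ are the vectors $\tau(a,b)$ with integers $a,b\in[-L,L]$.

**Lemma 4.2.** *For all disjoint $A,B,Z$, some grid rescaling $\tau$ satisfies*
$$I(A;B\mid Z)\le1+6L^2\|Q^\tau_{AB}\|_F^2.$$

*Proof.* Let $K$, $M$, $Q$ be as above, for $\tau=\tau(a,b)$. Define
$$\varphi(a,b)=\tfrac12\log\det M,\qquad c(a,b)=\|Q_{AB}\|_F^2.$$

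**Derivatives.** Let $\Pi_A,\Pi_B$ be the coordinate projections. We have $\partial_aK=\frac12(\Pi_AK+K\Pi_A)$ and $KQ=QK=I-Q$. Hence
$$\partial_a\varphi=\tfrac12\operatorname{tr}\big(\Pi_A(I-Q)\big),\qquad\partial_aQ=Q\Pi_AQ-\tfrac12(Q\Pi_A+\Pi_AQ),$$
and likewise for $b$. Since $\Pi_A\Pi_B=0$, it follows that
$$\partial_b\partial_a\varphi=-\tfrac12c,\qquad\partial_aQ_{AB}=\big(Q_{AA}-\tfrac12I\big)Q_{AB}.\tag{3}$$
The second identity gives $|\partial_ac|\le c$, and symmetrically $|\partial_bc|\le c$. So $c(a,b)$ is at most $e$ times its value at the nearest integer point.

**Corner values.** Suppose $\tau$ equals $L$ on a set $W$ of coordinates and $-L$ on the rest. Then
$$e^L\Sigma_{WW}\preceq M_{WW}\preceq(1+e^{-L})e^L\Sigma_{WW}.$$
The Schur complement of $M_{WW}$ in $M$ lies between $I$ and $M_{W^cW^c}\preceq(1+\kappa e^{-L})I$. There are at most $2n$ coordinates, so
$$0\le\tfrac12\log\det M-H(W)-\tfrac12L|W|\le n\kappa e^{-L}\le\tfrac12.$$

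**Integration.** Apply this bound at the four corners of $[-L,L]^2$. The terms $\frac12L|W|$ cancel, and (3) gives
$$I(A;B\mid Z)\le1+\varphi(L,-L)+\varphi(-L,L)-\varphi(L,L)-\varphi(-L,-L)=1+\frac12\iint_{[-L,L]^2}c.$$
The last term is at most $2eL^2\le6L^2$ times the largest value of $c$ on the grid. ∎

## 5 Finding a cut of small mutual information

### 5.1 The comb inequality

Fix a map $x:[n]\to\{0,\dots,n\}$. For $P\subseteq\mathbb Z$, write $H(P)$ for $H(x^{-1}(P))$, and use the same convention for $I$. For integers $1\le\ell\le q$ and $\theta$, define the comb
$$P(\theta,\ell,q)=\{\theta,\dots,\theta+\ell-1\}+q\mathbb Z.$$
The *test triples* are of two types.

- **Type I:** $\big(P(\theta,\ell,2q),\ P(\theta+q,\ell,2q),\ \emptyset\big)$, for $1\le\ell\le q\le4n^2$ and $0\le\theta<q$. The first two sets are at distance $q-\ell+1$ in $\mathbb Z$.
- **Type II:** $(P_0,\ P_2,\ P_1\cup P_3)$, where $P_j=P(\theta+j\ell,\ell,4\ell)$, for $1\le\ell\le n$ and $0\le\theta<4\ell$. The first two sets are at distance $\ell+1$.

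There are polynomially many test triples.

**Lemma 5.1.** *Suppose that $I(A;B\mid Z)\le\Delta/\operatorname{dist}(A,B)$ for every test triple $(A,B,Z)$. Then, with $J=\lceil\log_2(n+1)\rceil$,*
$$\sum_{\theta=1}^nI(\{x<\theta\};\{x\ge\theta\})\le7J^2\Delta.$$

*Proof.* Define
$$F(\ell,q)=\sum_{\theta=0}^{q-1}H(P(\theta,\ell,q))-\ell H(\mathbb Z),$$
$$E(\ell)=\sum_{\theta\in\mathbb Z}H(\{\theta,\dots,\theta+\ell-1\})-\ell H(\mathbb Z).$$
The second sum has finitely many nonzero terms.

Suppose $\ell>n$. Then $\ell-n$ windows of length $\ell$ contain all of $\{0,\dots,n\}$. Each nonempty proper prefix and suffix is cut out by exactly one window. So $E(\ell)$ equals the sum that we want to bound.

**Doubling the period.** The comb $P(\theta,\ell,q)$ is the disjoint union of the first two sets of a Type I triple. Therefore
$$F(\ell,2q)-F(\ell,q)=\sum_{\theta=0}^{q-1}I\big(P(\theta,\ell,2q);P(\theta+q,\ell,2q)\big).\tag{4}$$
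This difference is always nonnegative. For $q\le4n^2$, it is at most $q\Delta/(q-\ell+1)$.

If $q\ge n+\ell$, at most one tooth of each comb meets $\{0,\dots,n\}$, and so $F(\ell,q)=E(\ell)$. Starting from any $q\ge\ell$, this happens after at most $J$ doublings. Since $F(1,1)=0$, we obtain, for $1\le\ell\le n$,
$$E(1)\le J\Delta,\qquad F(\ell,2\ell)\le E(\ell),\qquad E(3\ell)\le F(3\ell,4\ell)+4J\Delta.\tag{5}$$
For the last inequality, the periods being doubled are $q=2^j\cdot4\ell\le4n^2$ with $j<J$. Each satisfies $q/(q-3\ell+1)\le4$.

**Tripling the teeth.** For a Type II triple,
$$I(P_0;P_2\mid P_1\cup P_3)=H(P(\theta-\ell,3\ell,4\ell))+H(P(\theta+\ell,3\ell,4\ell))-H(P(\theta+\ell,\ell,2\ell))-H(\mathbb Z).$$
Summing over $0\le\theta<4\ell$ gives
$$2F(3\ell,4\ell)-2F(\ell,2\ell)\le\frac{4\ell\Delta}{\ell+1}\le4\Delta.$$
Together with (5), this shows that
$$E(3\ell)\le E(\ell)+2\Delta+4J\Delta\le E(\ell)+6J\Delta\qquad(1\le\ell\le n).$$
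Starting from $\ell=1$, at most $J$ triplings reach some $\ell>n$. For that $\ell$, we have $E(\ell)\le J\Delta+6J^2\Delta\le7J^2\Delta$. ∎

### 5.2 Mapping the metric to a line

**Lemma 5.2.** *Let $\gamma=1/(12\log_2n)$. Given $d\in\mathcal D$, one can compute in polynomial time a map $x:[n]\to\{0,\dots,n\}$ such that $x^{-1}(0)$ and $x^{-1}(n)$ each have at least $n/6$ elements, and*
$$|x(u)-x(v)|\le\frac{2n}{\gamma}\,d(u,v)\qquad\text{for all }u,v.$$

*Proof.* We first find sets $V_0,V_1$ of size at least $n/6$ with $d(V_0,V_1)\ge\gamma$.

Repeatedly pick a remaining point $u$, and let $B_j$ be the set of remaining points within distance $j\gamma$ of $u$. Some integer $0\le j\le\log_2n$ has $|B_{j+1}|\le2|B_j|$. Call $B_j$ a *core* and delete $B_{j+1}$. When no points remain, the cores contain at least $n/2$ points. They have radius at most $1/12$ and are pairwise more than $\gamma$ apart.

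Suppose some core, with center $u$, has at least $n/6$ points. Let it be $V_0$, and let $V_1=\{v:d(u,v)\ge1/6\}$. Then $d(V_0,V_1)\ge1/12\ge\gamma$. Moreover $n/3\le\sum_vd(u,v)\le|V_1|+n/6$.

Otherwise, add cores to $V_0$ until its size lies in $[n/6,n/3)$, and let $V_1$ be the union of the other cores.

Now set $x(v)=\lfloor(n/\gamma)\min\{d(v,V_0),\gamma\}\rfloor$. For $u\ne v$, we have $|x(u)-x(v)|\le(n/\gamma)d(u,v)+1$. The claimed bound follows from $d(u,v)\ge1/n$. ∎

### 5.3 Completing the analysis

**Proof of Theorem 1.5(a).** We analyze InfoCut.

**Bound on $g$.** Fix a $\frac13$-balanced cut with $\chi\le h$. Define $d^\star(u,v)=1$ if the cut separates $u$ from $v$, and $d^\star(u,v)=1/n$ for all other distinct pairs. Then $d^\star\in\mathcal D$. By Lemma 4.1 and the bound on total weight, $\langle G^\tau,d^\star\rangle\le h+1$ for every $\tau$. Thus $\mathcal P$ is nonempty whenever $g\ge h$, and $g\le2h$ throughout. We may assume $h\le n$, since $\chi\le n$ for every cut.

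**Running time.** Suppose a graph $G$ is added, $g$ does not change, and $d$ is replaced by $d'$. Then $\langle G,d-d'\rangle>1$ and $\|G\|_2\le n$, so $\|d-d'\|_2\ge1/n$. Since $d$ has least norm in a convex set containing $d'$,
$$\|d'\|_2^2\ge\|d\|_2^2+\|d'-d\|_2^2\ge\|d\|_2^2+n^{-2}.$$
Squared norms in $\mathcal D$ are at most $n^2$. Hence there are $O(n^4)$ iterations for each value of $g$. Each takes time $\mathrm{poly}(n,L)$.

**Quality of the cut.** Consider the last iteration and a test triple $(A,B,Z)$. Let $A',B',Z'$ be the preimages under $x$. If $A'$ or $B'$ is empty, then $I(A;B\mid Z)=0$. Otherwise, every grid rescaling $\tau$ of $(A',B',Z')$ satisfies
$$d(A',B')\,\|Q^\tau_{A'B'}\|_F^2\le\langle G^\tau,d\rangle\le3g.$$
Lemma 4.2, the bound $d\le1$, and Lemma 5.2 give
$$I(A;B\mid Z)\le\frac{19gL^2}{d(A',B')}\le\frac{38gL^2n/\gamma}{\operatorname{dist}(A,B)}.$$
So Lemma 5.1 applies with $\Delta=38gL^2n/\gamma$. The best of the $n$ threshold cuts has mutual information at most
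$$\frac{7J^2\Delta}{n}=O(h\log^2(n\kappa)\log^3n).$$
It separates $x^{-1}(0)$ from $x^{-1}(n)$, so it is $\frac16$-balanced. ∎

**Proof of Theorem 1.5(b).** Starting from $U=[n]$, split each cluster with $|U|\ge2$ by running InfoCut on $\Sigma_{UU}$. This submatrix has condition number at most $\kappa$. The resulting depth is $O(\log n)$.

To check the hypothesis of part (a), fix a hierarchy witnessing width $h$. Walk down from its root, always moving to the child with more elements of $U$. Stop at the first cluster $W$ with $|W\cap U|\le\frac23|U|$. Then $|W\cap U|\ge\frac13|U|$, and Lemma A.1(b) gives
$$\chi(U\cap W,U\setminus W)\le\chi(W,W^c)\le h.$$
Part (a) now proves the bound for siblings.

For a cluster $U$ with ancestors $U=U_0\subset U_1\subset\dots\subset U_t=[n]$, the chain rule gives
$$I(U;U^c)=\sum_{j<t}I(U;\,U_{j+1}\setminus U_j\mid U_j\setminus U)\le\sum_{j<t}I(U_j;\,U_{j+1}\setminus U_j).$$
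This is a sum of $O(\log n)$ sibling terms. ∎

**Remark 5.3 (Max-flow min-cut).** Suppose that every $\frac16$-balanced cut has mutual information greater than $Cg\log^2(n\kappa)\log^3n$, for some $g\ge1$. Run with this fixed $g$, the algorithm must reach an empty $\mathcal P$. By the minimax theorem, some convex combination $\bar G$ of the graphs $G^\tau$ satisfies $\langle\bar G,d\rangle>g+1$ on all of $\mathcal D$. Hence every $\frac13$-balanced cut has weight more than $g$ in $\bar G$. A single mixture of rescalings therefore certifies that all such cuts carry large information.

## 6 From a hierarchy to a preconditioner

Each index again carries one coordinate.

**Lemma 6.1.** *Suppose we are given $\varepsilon\in(0,1]$ and a hierarchy of depth $D$ in which $I(A;B)\le h'$ for all siblings. In polynomial time one can compute $\Sigma'$ with $e^{-\varepsilon}\Sigma\preceq\Sigma'\preceq e^\varepsilon\Sigma$ and*
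$$\operatorname{rank}\Sigma'_{U,U^c}\le32h'D^3/\varepsilon^2\qquad\text{for every cluster }U.$$

*Proof.* Let $\eta=\varepsilon/(2D)$ and $r=2h'/\eta^2$. We build a matrix $\Sigma^{(U)}$ for each cluster $U$, from the leaves up. At a leaf, take $\Sigma^{(U)}=\Sigma_{UU}$.

Suppose $U$ has children $A,B$. Let $\Lambda=\Sigma_{AA}\oplus\Sigma_{BB}$, and write $\Sigma_{UU}=\Lambda^{1/2}(I+Y)\Lambda^{1/2}$. The nonzero eigenvalues of $Y$ are $\pm\rho_l$, where $\rho_l$ ranges over the nonzero canonical correlations of $(A,B)$. Let $Y'$ be obtained by setting to zero the eigenvalues of magnitude at most $\eta$. By (1), $\operatorname{rank}Y'\le2r$. Define
$$W=\Lambda^{1/2}(I+Y')^{1/2}\Lambda^{-1/2},\qquad\Sigma^{(U)}=W\big(\Sigma^{(A)}\oplus\Sigma^{(B)}\big)W^\top.$$

The matrices $I+Y$ and $I+Y'$ commute, and their eigenvalue ratios lie in $[1-\eta,1+\eta]$. So $W\Lambda W^\top$ is within a factor $e^{2\eta}$ of $\Sigma_{UU}$ in the semidefinite order. By induction, a cluster of height $j$ has $\Sigma^{(U)}$ within a factor $e^{2\eta j}$ of $\Sigma_{UU}$. Take $\Sigma'=\Sigma^{([n])}$.

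Since $\operatorname{rank}(W-I)\le2r$, the difference $\Sigma^{(U)}-\Sigma^{(A)}\oplus\Sigma^{(B)}$ has rank at most $4r$. Thus $\Sigma'$ is a diagonal matrix plus, for each internal cluster $U$, a matrix of rank at most $4r$ supported on $U\times U$. Only strict ancestors of $U$ contribute to $\Sigma'_{U,U^c}$. Its rank is therefore at most $4rD=32h'D^3/\varepsilon^2$. ∎

**Lemma 6.2.** *Let $\Sigma'\succ0$, and suppose we are given a hierarchy of depth $D$ with $\operatorname{rank}\Sigma'_{U,U^c}\le R$ for every cluster. In polynomial time one can compute $S\in\mathbb R^{n\times n}$ with $SS^\top=\Sigma'$ and at most $2RD+1$ nonzero entries in each row.*

*Proof.* Let $z_1,\dots,z_n\in\mathbb R^n$ have Gram matrix $\Sigma'$. For each cluster, define
$$\mathcal N_U=\operatorname{span}\{z_i:i\in U\}\cap\{z_i:i\notin U\}^\perp.$$
Then $|U|-R\le\dim\mathcal N_U\le|U|$.

If $U$ has children $A,B$, then $\mathcal N_A$ and $\mathcal N_B$ are mutually orthogonal subspaces of $\mathcal N_U$. Let $\mathcal W_U$ be the orthogonal complement of their sum within $\mathcal N_U$. It has dimension at most $2R$. At a leaf, let $\mathcal W_U=\mathcal N_U$.

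The spaces $\mathcal W_U$ form an orthogonal decomposition of $\mathcal N_{[n]}=\mathbb R^n$. Choose an orthonormal basis for each, and let row $i$ of $S$ list the coordinates of $z_i$ in the resulting basis. Then $SS^\top=\Sigma'$. Since $z_i\perp\mathcal W_U$ unless $i\in U$, each row has at most $2RD+1$ nonzero entries. ∎

**Proof of Theorem 1.4.** Theorem 1.5(b) gives a hierarchy with $D=O(\log n)$ and $h'=O(h\log^2(n\kappa)\log^3n)$. Lemmas 6.1 and 6.2 give row sparsity at most $64h'D^4/\varepsilon^2+1$. ∎

To work from unlabeled samples, we need the width to be stable under estimation error.

**Lemma 6.3.** *Let $\epsilon_0=1/(2\sqrt n)$. If $\Sigma$ has width at most $h$ and $(1-\epsilon_0)\Sigma\preceq\hat\Sigma\preceq(1+\epsilon_0)\Sigma$, then $\hat\Sigma$ has width at most $8h+8$.*

*Proof.* Fix a partition $(A,B)$. By Lemma A.1(a), we may apply the same block-diagonal congruence to both matrices and assume that $\Sigma_{AA}$ and $\Sigma_{BB}$ are identities. Then $\|\Sigma\|_{\rm op}\le2$, so $\|\hat\Sigma-\Sigma\|_F^2\le4n\epsilon_0^2=1$. Also $\hat\Sigma_{AA},\hat\Sigma_{BB}\succeq\frac12I$. Hence
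$$\chi_{\hat\Sigma}(A,B)\le4\|\hat\Sigma_{AB}\|_F^2\le8\chi_\Sigma(A,B)+8.\qquad∎$$

**Proof of Theorem 1.3.** Let $\hat\Sigma$ be the empirical covariance of the unlabeled samples, or $\Sigma$ itself if it is given. By Lemma A.3, the hypothesis of Lemma 6.3 holds with probability at least $1-\delta/2$. On this event, $\hat\Sigma$ has width at most $16h$ and condition number at most $3\kappa$.

Apply Theorem 1.4 to $\hat\Sigma$ with $\varepsilon=1/2$. The resulting $S$ has $O(s)$ nonzero entries per row and is independent of the labeled samples. The features $S^{-1}X$ have covariance $\Gamma=S^{-1}\Sigma S^{-\top}$, which satisfies $\frac14I\preceq\Gamma\preceq4I$.

We have $\langle X,w^\star\rangle=\langle S^{-1}X,u^\star\rangle$ for $u^\star=S^\top w^\star$. This vector is a combination of $k$ rows of $S$, so it is $O(ks)$-sparse. Let $\hat u$ be the Lasso estimate on the transformed samples, and return $\hat w=S^{-\top}\hat u$. Then $\|\hat w-w^\star\|_\Sigma=\|\hat u-u^\star\|_\Gamma$. Lemma A.4, with failure probability $\delta/2$, completes the proof. ∎

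**Proof of Proposition 1.8.** By Kashin's theorem [Kas77], there is an absolute constant $c\in(0,1]$ and an $h$-dimensional subspace $V$ on which $\|v\|_1\ge c\sqrt n\|v\|_2$. Let $P$ be the orthogonal projection onto $V$. Put $\Sigma=I+tP$ with $t=200n/c^2$. Every off-diagonal block has rank at most $h$, so the width is at most $h$.

Let $z$ be a column of $S$, and let $v=Pz$. Since $SS^\top\preceq3\Sigma$, we have $\|z-v\|_2\le\sqrt3$. Call $z$ *light* if it has at most $c^2n/4$ nonzero entries. For a light column,
$$c\sqrt n\|v\|_2\le\|z\|_1+\sqrt{3n}\le\tfrac12c\sqrt n\big(\|v\|_2+\sqrt3\big)+\sqrt{3n},$$
so $\|v\|_2\le6/c$.

If fewer than $h$ columns are not light, some unit vector $v_0\in V$ is orthogonal to all of them. Then $t/3\le\|S^\top v_0\|_2^2\le36n/c^2$, a contradiction. So $S$ has at least $c^2hn/4$ nonzero entries, and some row has at least $c^2h/4$. ∎

## 7 Hierarchical matrices and rank-width

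Given $K\in\mathbb R^{n\times n}$, let $\xi,\zeta\sim N(0,I_n)$ be independent, and set $Y=K\xi+\zeta$. Let index $u$ carry the two coordinates $(\xi_u,Y_u)$. The linear map $(\xi,\zeta)\mapsto(\xi,Y)$ and its inverse have norm at most $1+\|K\|_{\rm op}$. So the covariance has condition number at most $(1+\|K\|_{\rm op})^4$.

**Lemma 7.1.** *For a partition $(A,B)$, let $\lambda$ range over the singular values of both $K_{AB}$ and $K_{BA}$. Then*
$$\chi(A,B)=\sum_\lambda\frac{\lambda^2}{1+\lambda^2},\qquad I(A;B)=\frac12\sum_\lambda\log(1+\lambda^2).$$

*Proof.* By Lemma A.1(a), we may replace $Y_A$ by $Y'_A=Y_A-K_{AA}\xi_A=K_{AB}\xi_B+\zeta_A$. Likewise, replace $Y_B$ by $Y'_B=K_{BA}\xi_A+\zeta_B$. The pairs $(Y'_A,\xi_B)$ and $(\xi_A,Y'_B)$ are independent of each other. Their canonical correlations are the numbers $\lambda/\sqrt{1+\lambda^2}$. ∎

**Proof of Corollary 1.6.** Apply the construction to $K/\varepsilon$. By Lemma 7.1 and the hypothesis, the width is at most $2(h+1)$. Theorem 1.5(b) gives a hierarchy with $I(U;U^c)=O(h\log^2(n/\varepsilon)\log^4n)$. Each singular value of $K_{U,U^c}$ or $K_{U^c,U}$ exceeding $\varepsilon$ contributes at least $\frac12\log2$ to this quantity. Truncating the singular value decompositions proves the claim. ∎

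**Proof of Corollary 1.7.** Let $K$ be the adjacency matrix of a graph of $\mathbb Q$-rank-width $h$. We may assume $h\ge1$, since otherwise the graph has no edges. The associated Gaussian has width at most $2h$ and condition number $\mathrm{poly}(n)$. Theorem 1.5(b) gives a hierarchy with $I(U;U^c)=O(h\log^6n)$.

Let $K_{U,U^c}$ have nonzero singular values $\lambda_1,\dots,\lambda_r$. By the Cauchy–Binet formula, $\prod_i\lambda_i^2$ is the sum of the squared $r\times r$ minors, which is a positive integer. Since $K$ is symmetric,
$$I(U;U^c)=\sum_{i\le r}\log(1+\lambda_i^2)\ge\sum_{i\le r}\log(2\lambda_i)\ge r\log2.$$
Thus $r=O(h\log^6n)$. The second claim follows because $\mathbb Q$-rank-width is at most clique-width [OSV14], and the rank of a 0–1 matrix over $\mathbb F_2$ is at most its rank over $\mathbb Q$. ∎

## A Technical lemmas

**Lemma A.1.** *Let $\Sigma\succ0$.*

*(a) The canonical correlations across a partition $(A,B)$ are unchanged if $\Sigma$ is replaced by $W\Sigma W^\top$ for an invertible $W=W_A\oplus W_B$, or by $\Sigma^{-1}$.*

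*(b) If $A'\subseteq A$ and $B'\subseteq B$, then $\chi(A',B')\le\chi(A,B)$.*

*Proof.* Let $\Pi$ and $\Pi'$ be the orthogonal projections, in $L^2$, onto the spans of $X_A$ and $X_B$. The canonical correlations are the cosines of the principal angles between these spans. Multiplying $X$ by $W$ does not change the spans, which proves the first invariance. Also $\chi(A,B)=\operatorname{tr}(\Pi\Pi')$ is monotone in each projection, which proves (b).

For the inverse, choose $W$ so that $W\Sigma W^\top$ is a direct sum of an identity matrix and blocks $\left(\begin{smallmatrix}1&\rho\\\rho&1\end{smallmatrix}\right)$, each with one coordinate on either side. The inverse of such a block has correlation $-\rho$. Finally, $(W\Sigma W^\top)^{-1}=W^{-\top}\Sigma^{-1}W^{-1}$ is a block-diagonal congruence of $\Sigma^{-1}$. ∎

**Lemma A.2.** *In Setting 1, $\Sigma$ has width at most $h$.*

*Proof.* Take a rooted tree decomposition with bags of size at most $h$. For each observed variable, attach a new leaf bag containing only that variable to some bag that contains it. Duplicate bags to make the tree binary. Removing branches with no new leaves and suppressing nodes with one child gives a hierarchy.

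For each cluster $U$, the bag at the corresponding node separates the variables of $U$ outside the bag from those of $U^c$ outside the bag. So $X_U$ and $X_{U^c}$ are conditionally independent given at most $h$ jointly Gaussian variables. Their cross-covariance equals that of their conditional means, and hence has rank at most $h$. Apply (1). ∎

**Lemma A.3** ([Wai19, Theorem 6.1]). *Let $\epsilon,\delta\in(0,1)$, and let $\hat\Sigma$ be the empirical covariance of $N\ge C(n+\log(1/\delta))/\epsilon^2$ independent samples from $N(0,\Sigma)$. With probability at least $1-\delta$, we have $(1-\epsilon)\Sigma\preceq\hat\Sigma\preceq(1+\epsilon)\Sigma$.*

**Lemma A.4** ([Wai19, Theorems 7.13 and 7.16]). *Let $\frac14I\preceq\Gamma\preceq4I$, let $u^\star$ be $k'$-sparse, and let $\delta\in(0,1/2)$. Given $m\ge Ck'\log(n/\delta)$ samples from $\mathsf{SLR}_{\Gamma,\sigma}(u^\star)$, the Lasso with penalty parameter $C\sigma\sqrt{\log(n/\delta)/m}$ returns, with probability at least $1-\delta$, a vector $\hat u$ with $\|\hat u-u^\star\|_\Gamma^2=O(\sigma^2k'\log(n/\delta)/m)$.*
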